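\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Structural Robustness to Noise by Completing Squares: Elementary Proofs for Degrees, Distances, and Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the structural vulnerability to noise of connected undirected consensus networks. Yaz{\i}c{\i}o\u{g}lu, Abbas, and Shabbir bounded it from below by means of the average degree, with equality exactly for complete graphs, and from above by means of the average distance, with equality exactly for trees. We prove this theorem in full by completing squares, with no eigenvalue inequalities and no appeal to theorems on electrical networks. We then prove their near-optimality results for random regular graphs without Friedman's second eigenvalue theorem. Uniformly over $3\le k\le n-1$ with $nk$ even, and with probability tending to one as $n\to\infty$, a random $k$-regular graph on $n$ nodes has vulnerability at most $(k-1)/(k-2)+o(1)$ times the minimum over graphs of the same size and average degree.
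\end{abstract}

\section{Introduction}

In a consensus network, every agent moves its state toward those of its neighbors. Persistent noise prevents exact agreement, and the variance that remains in steady state depends on the graph and its edge weights \cite{Young,Bamieh}. Yaz{\i}c{\i}o\u{g}lu, Abbas, and Shabbir \cite{YAS} minimize this variance over weights in $(0,1]$ and call the result the structural vulnerability. Their main theorem \cite[Thm.~III.2]{YAS} bounds it in terms of the average degree and the average distance and determines when each bound is attained. Its principal application is that random regular graphs are nearly optimal.

The proof of that theorem combines five facts: Weyl's inequality, the harmonic--arithmetic mean inequality, a spectral characterization of complete graphs, the equality of the spectral and electrical forms of the Kirchhoff index \cite{GM}, and the comparison of effective resistance with distance, including its equality case \cite{KR}. As noted in \cite{YAS}, the lower bound also follows from \cite{SM} and the upper bound from \cite{Siva}. Another proof of the lower bound uses convexity of the average resistance \cite[Sec.~3]{JW}. These routes treat the two bounds by different methods.

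The application in \cite{YAS} rests on Friedman's theorem \cite{Friedman}, which remains substantial even in its newer proofs \cite{Bordenave,CGTV}. For fixed degree, the limiting average resistance of a random regular graph is known. Johnson and Walters \cite[Secs.~3 and 6.2]{JW} explain its value by a heuristic on the regular tree, and they record an argument, credited to Lov\'asz and Mohar, through McKay's limiting eigenvalue distribution \cite{McKay}. That argument also needs control of the Laplacian eigenvalues near zero.

This paper makes two simplifications.
\begin{itemize}
\item We obtain the optimal weights, both bounds, and both equality cases from one formula, for every connected graph with at least two nodes. The formula is the classical Dirichlet principle (see, e.g., \cite[Ch.~2]{LP}) summed over pairs of nodes, and we prove it by completing a square. None of the five facts above is assumed.

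\item We derive the results on random $k$-regular graphs, $k\ge3$, from the Cauchy--Schwarz inequality on a tree and a crude count of cuts. Neither Friedman's theorem nor McKay's distribution is used. The resulting estimate holds uniformly in the degree and implies both \cite[Thm.~III.6]{YAS} and \cite[Thm.~III.7]{YAS}. The only result on random graphs that we quote is the basic property of the pairing model stated in Section~\ref{basics}.
\end{itemize}

Section~\ref{prelim} sets up the model. Section~\ref{main} proves the main theorem and then the application. Section~\ref{num} compares the constants with published numerical values, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
We write $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $A^+$ for the pseudoinverse of a matrix $A$. Put $b_{ij}=e_i-e_j$. Since $\sum_{i<j}b_{ij}b_{ij}^T=nI-\one\one^T$, we have
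\begin{equation}\label{pairs}
\sum_{i<j}b_{ij}^TAb_{ij}=n\tr A\qquad\text{whenever }A\one=0.
\end{equation}

\subsection{Graph Theory Basics}\label{basics}
Graphs $\G=(V,E)$ are simple and undirected, with $V=\{1,\dots,n\}$. Let $\delta_{ij}$ be the length of a shortest path between $i$ and $j$. The average degree and the average distance are
\[
\tilde d=\frac{2|E|}{n},\qquad \tilde\delta=\binom n2^{-1}\sum_{i<j}\delta_{ij}.
\]
For positive edge weights $w$, the Laplacian $L_w$ is the symmetric matrix of the quadratic form
\[
Q_w(x)=x^TL_wx=\sum_{uv\in E}w_{uv}(x_u-x_v)^2 .
\]
We drop the subscript when all weights equal one, so that $\tr L=n\tilde d$. On a connected graph, $Q_w$ vanishes only at constant vectors. Hence $L_w^+\one=0$, and $L_wL_w^+b=b$ for all $b\perp\one$.

For $3\le k\le n-1$ with $nk$ even, $\G_{n,k}$ is a uniformly random $k$-regular graph on $V$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over the degrees $k$ under consideration. In the \emph{pairing model}, each node receives $k$ points, and a uniformly random perfect matching of the $kn$ points determines a multigraph. Conditioned on being simple, this multigraph is distributed as $\G_{n,k}$. For fixed $k$, it is simple with probability tending to $\exp(-(k^2-1)/4)>0$ \cite{Bol80}.

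\subsection{Consensus Networks}
On a connected graph, consider $\dot x=-L_wx+\xi$, where $\xi$ is white Gaussian noise with zero mean and identity covariance. With $\Pi=I-\one\one^T/n$, the vector $\Pi x$ lists the deviations of the states from their average. Its mean tends to zero, and its covariance tends to $\int_0^\infty \exp(-2sL_w)\Pi\,ds=L_w^+/2$. This gives the usual expression \cite{Young,Bamieh} for the steady state variance,
\begin{equation}\label{H}
\HH(\G,w):=\lim_{t\to\infty}\frac1n\mathrm{E}\|\Pi x(t)\|^2=\frac{\tr L_w^+}{2n}.
\end{equation}
Following \cite{YAS}, the \emph{structural vulnerability} is
\[
\HH^*(\G)=\min_{w\in(0,1]^E}\HH(\G,w),
\]
and its reciprocal is the \emph{structural robustness}. We set $\HH^*=\infty$ for disconnected graphs.

\section{Main Results}\label{main}

We first write the variance as a sum of maxima.

\begin{lem}\label{var}
For a connected graph with positive edge weights $w$,
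\begin{equation}\label{key}
2n^2\HH(\G,w)=\sum_{i<j}\ \max_{x\in\mathbb{R}^n}\big\{2(x_i-x_j)-Q_w(x)\big\},
\end{equation}
and the maximizers for the pair $i,j$ are exactly the solutions of $L_wx=b_{ij}$. In particular, $\HH^*(\G)=\HH(\G,\one)$.
\end{lem}
\begin{proof}
For $b=b_{ij}$, completing the square gives
\[
2b^Tx-Q_w(x)=b^TL_w^+b-Q_w(x-L_w^+b).
\]
The maximum is therefore $b^TL_w^+b$, attained exactly when $L_wx=b$. Summing with \eqref{pairs} and \eqref{H} gives \eqref{key}. The right side of \eqref{key} is nonincreasing in each weight, so $w=\one$ is optimal.
\end{proof}

\subsection{Impact of Average Degree and Average Distance}

Substituting a vector into \eqref{key} gives the lower bound. Completing squares along a path gives the upper bound.

\begin{theorem}[{\cite[Thm.~III.2]{YAS}}]\label{bounds}
Every connected graph $\G$ with $n\ge2$ nodes satisfies
\[
\frac{(n-1)^2}{2\tilde d\,n^2}\le\HH^*(\G)\le\frac{\tilde\delta\,(n-1)}{4n}.
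\]
The first inequality is an equality exactly when $\G$ is complete, and the second exactly when $\G$ is a tree.
\end{theorem}
\begin{proof}
We use \eqref{key} with $w=\one$.

(Lower bound:) For the pair $i,j$, take $x=c\,b_{ij}$ with $c=(n-1)/(n\tilde d)$. By \eqref{pairs},
\[
2n^2\HH^*(\G)\ge 2c\,n(n-1)-c^2n^2\tilde d=\frac{(n-1)^2}{\tilde d}.
\]
Equality means that $cLb_{ij}=b_{ij}$ for all pairs. This holds for the complete graph, where $L=nI-\one\one^T$ and $c=1/n$. In any other connected graph, some node $v$ has a neighbor $i$ and a non-neighbor $j\ne v$. The $v$th entries of $cLb_{ij}$ and $b_{ij}$ are then $-c$ and $0$, so equality fails.

(Upper bound:) Let $P$ be a shortest path from $i$ to $j$. Orient its edges toward $j$, orient the other edges arbitrarily, and put $t_e=x_u-x_v$ for an edge $e$ directed from $u$ to $v$. Since $x_i-x_j=\sum_{e\in P}t_e$,
\begin{equation}\label{path}
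2(x_i-x_j)-Q(x)=\delta_{ij}-\sum_{e\in P}(1-t_e)^2-\sum_{e\notin P}t_e^2 .
\end{equation}
Hence $2n^2\HH^*(\G)\le\sum_{i<j}\delta_{ij}=n(n-1)\tilde\delta/2$.

Equality means that, for every pair, some $x$ has $t_e=1$ on $P$ and $t_e=0$ elsewhere. In a tree such an $x$ exists, because the differences along the edges can be prescribed freely. If an edge $ij$ lies on a cycle, no such $x$ exists for the pair $i,j$: the edge requires $x_i-x_j=1$, while the rest of the cycle requires $x_i=x_j$.
\end{proof}

This completes the proof of the main theorem. The rest of the section concerns its application.

\subsection{Structural Robustness of Random Regular Graphs}

By Theorem~\ref{bounds}, a graph of average degree $k$ has $2k\HH^*\ge(1-1/n)^2$. We show that $2k\HH^*(\G_{n,k})\le\rho_k+o(1)$ w.h.p., where
\[
\rho_k=\sum_{j\ge0}(k-1)^{-j}=\frac{k-1}{k-2}\le2 .
\]
A sharp spectral gap is unnecessary, because the gap will enter only through error terms.

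Call a node of a $k$-regular graph \emph{$\ell$-good} if it is the root of a subtree of depth $\ell$ in which the root has $k$ children and every other node of depth less than $\ell$ has $k-1$ children. Level $j\ge1$ of this tree has $m_j=k(k-1)^{j-1}$ nodes. The subtree need not be induced, so every node is $1$-good. The next lemma is a quantitative form of the tree heuristic in \cite{JW}. The case $\ell=1$ is akin to the resistance estimates in \cite{LRH}.

\begin{lem}\label{tree}
Let $\G$ be $k$-regular with $k\ge3$. Suppose that, for some $\gamma>0$,
\begin{equation}\label{gap}
Q(x)\ge\gamma k\|x\|^2\qquad\text{for all }x\perp\one .
\end{equation}
Then $kL^+_{ii}\le1/\gamma$ for every node $i$. If $i$ is $\ell$-good, where $\ell\ge1$, then also
\[
kL^+_{ii}\le\big(\sqrt{\rho_k}+(\gamma m_\ell)^{-1/2}\big)^2 .
\]
\end{lem}
\begin{proof}
Let $x=L^+e_i$ and $q=L^+_{ii}$, so that $x\perp\one$ and $x_i=Q(x)=q$. The first claim follows from $q^2\le\|x\|^2\le q/(\gamma k)$.

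For the second, let $\mu_j$ be the mean of $x$ on level $j$ of the tree. The nodes of a level have equally many children, so $\mu_{j-1}-\mu_j$ is the mean difference along the $m_j$ tree edges joining levels $j-1$ and $j$. Thus
\[
\sum_{j=1}^\ell m_j(\mu_{j-1}-\mu_j)^2\le Q(x)=q,
\qquad m_\ell\mu_\ell^2\le\|x\|^2\le\frac{q}{\gamma k}.
\]
Since $\sum_{j\ge1}1/m_j=\rho_k/k$, the Cauchy--Schwarz inequality gives
\[
q=\mu_0=\sum_{j=1}^\ell(\mu_{j-1}-\mu_j)+\mu_\ell
\le\sqrt{q/k}\,\big(\sqrt{\rho_k}+(\gamma m_\ell)^{-1/2}\big),
\]
which is the claim.
\end{proof}

We need \eqref{gap} only for some constant $\gamma>0$, however small. This fact is known, and we include a proof so that no difficulty is left in a citation. The techniques are standard: Bollob\'as's union bound over cuts \cite{Bol88}, the switching method of McKay and Wormald (see \cite{Wormald}), and the usual proof of the discrete Cheeger inequality (see \cite{HLW}).

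\begin{lem}\label{expand}
There is an absolute constant $\gamma>0$ such that $\G_{n,k}$ satisfies \eqref{gap} w.h.p., uniformly over $3\le k\le n-1$ with $nk$ even.
\end{lem}
\begin{proof}
Fix $\eta\in(0,1/24]$ so small that $(\mathrm{e}z/\eta)^{96\eta}\le z^{1/6}$ for all $z\ge2$. This is possible because $(\mathrm{e}/\eta)^{96\eta}\to1$ as $\eta\to0$. Let $\partial(S)$ be the number of edges leaving $S\subseteq V$. We first show that w.h.p.
\begin{equation}\label{cuts}
\partial(S)\ge\eta k|S|\qquad\text{whenever }|S|\le n/2 .
\end{equation}
It suffices to prove, for each fixed $S$ of size $1\le s\le n/2$, that
\begin{equation}\label{onecut}
\Pr\{\partial(S)\le\eta ks\}\le\binom ns^{-5/4}.
\end{equation}
Indeed, \eqref{cuts} then fails with probability at most $\sum_{1\le s\le n/2}\binom ns^{-1/4}\le\sum_{1\le s\le n/2}(s/n)^{s/4}$. This sum tends to zero, since each term does and the $s$th term is at most $2^{-s/4}$.

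(Degrees $k<96$:) There are finitely many such degrees, so we may work in the pairing model, with $N=kn$ points. For even $r$, every matching has exactly $\binom{N/2}{r/2}$ sets of $r$ points that are matched within themselves. By symmetry, a given set of $r$ points has this property with probability
\[
\binom{N/2}{r/2}\Big/\binom Nr\le\binom Nr^{-1/2}.
\]
For odd $r$ the probability is zero. If $\partial(S)=t$, then some $ks-t$ of the $ks$ points of $S$ are matched within themselves. Using $\binom N{ks-t}\binom Nt\ge\binom N{ks}\ge\binom ns^3$, we get
\[
\Pr\{\partial(S)=t\}\le\binom{ks}{t}\binom N{ks-t}^{-1/2}
\le\left[\binom Nt\Big/\binom ns\right]^{3/2}.
\]
The standard bound on a binomial sum and the choice of $\eta$ give
\[
\sum_{t\le\eta ks}\binom Nt\le\Big(\frac{\mathrm{e}n}{\eta s}\Big)^{\eta ks}
\le\Big(\frac ns\Big)^{s/6}\le\binom ns^{1/6}.
\]
Since $\sum a_t^{3/2}\le(\sum a_t)^{3/2}$ for nonnegative $a_t$, \eqref{onecut} follows.

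(Degrees $k\ge96$:) Let $Z_t$ count the $k$-regular graphs on $V$ with $\partial(S)=t$, and suppose that $t+2\le ks/12$. In such a graph, choose an oriented edge $ab$ inside $S$ and an oriented edge $uv$ inside $V\setminus S$, with $au$ and $bv$ both absent. Each of these two restrictions excludes at most $tk^2$ choices, so the number of choices is at least
\[
(ks-t)\big(k(n-s)-t\big)-2tk^2\ge \tfrac12k^2sn-3tkn\ge\tfrac14k^2sn .
\]
Replacing $ab,uv$ by $au,bv$ gives a $k$-regular graph with $\partial(S)=t+2$. The ordered pair of new edges determines the inverse operation, so each resulting graph arises at most $(t+2)^2\le(ks/12)^2$ times. Hence $Z_t\le\frac{s}{36n}Z_{t+2}$.

If $t\le ks/24$, then $t+4s\le ks/12$, and $2s$ applications give $Z_t\le(\frac{s}{36n})^{2s}Z_{t+4s}$. Summing over these $t$ yields
\[
\Pr\{\partial(S)\le ks/24\}\le\Big(\frac{s}{36n}\Big)^{2s}\le\binom ns^{-2},
\]
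which implies \eqref{onecut}.

(From \eqref{cuts} to \eqref{gap}:) Let $y\ge0$ have at most $n/2$ nonzero entries. Integrating \eqref{cuts} over the sets $\{v:y_v^2>\tau\}$, $\tau>0$, and applying Cauchy--Schwarz gives
\[
\eta k\|y\|^2\le\sum_{uv\in E}|y_u-y_v|(y_u+y_v)\le\sqrt{2kQ(y)}\,\|y\| .
\]
Thus $Q(y)\ge\gamma k\|y\|^2$ with $\gamma=\eta^2/2$. Given $x\perp\one$ with a median $\nu$, apply this to the positive and negative parts $y^+,y^-$ of $x-\nu\one$:
\[
Q(x)\ge Q(y^+)+Q(y^-)\ge\gamma k\|x-\nu\one\|^2\ge\gamma k\|x\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{random}
For every $\epsilon>0$, uniformly over $3\le k\le n-1$ with $nk$ even, w.h.p.
\[
2k\,\HH^*(\G_{n,k})\le\frac{k-1}{k-2}+\epsilon .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{expand}, \eqref{gap} holds w.h.p. On that event the graph is connected, and $2k\HH^*$ is the average of the numbers $kL^+_{ii}$. Choose an integer $M$ such that $(\sqrt\rho+(\gamma M)^{-1/2})^2\le\rho+\epsilon/2$ for all $\rho\in[1,2]$. If $k\ge M$, Lemma~\ref{tree} with $\ell=1$ finishes the proof.

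For each of the finitely many $k<M$, fix $\ell$ with $m_\ell\ge M$. In the pairing model, explore from a given node to depth $\ell$ in breadth-first order. At most $T=m_1+\dots+m_\ell$ pairs are revealed. Each leads to a previously reached node with conditional probability at most $k(T+1)/(kn-2T)=\mathcal{O}(1/n)$. If this never happens, the starting node is $\ell$-good.

The expected number of nodes that are not $\ell$-good is therefore $\mathcal{O}(1)$, also after conditioning on simplicity. By Markov's inequality, w.h.p.\ there are at most $\sqrt n$ of them. The two bounds of Lemma~\ref{tree} then give $2k\HH^*\le\rho_k+\epsilon/2+1/(\gamma\sqrt n)$.
\end{proof}

Both near-optimality statements of \cite{YAS} now follow.

\begin{cor}\label{opt}
Fix $\epsilon>0$ and $\alpha\ge1$. Uniformly over $3\le k\le n-1$ with $nk$ even, w.h.p.
\begin{equation}\label{ratio}
\frac{\HH^*(\G_{n,k})}{\min_{\G}\HH^*(\G)}\le\frac{k-1}{k-2}+\epsilon,
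\end{equation}
where the minimum is over graphs with $n$ nodes and average degree $k$. If in addition $k\ge(n-1)/\alpha$, then w.h.p.
\begin{equation}\label{dense}
\frac{\HH^*(\G_{n,k})}{\HH^*(\mathcal{K}_n)}\le\alpha+\epsilon,
\end{equation}
where $\mathcal{K}_n$ is the complete graph.
\end{cor}
\begin{proof}
Put $R=(\frac n{n-1})^2\,2k\HH^*(\G_{n,k})$. By Theorem~\ref{bounds}, the left side of \eqref{ratio} is at most $R$, and the left side of \eqref{dense} equals $R(n-1)/k\le\alpha R$. Apply Theorem~\ref{random} with a smaller $\epsilon$, noting that $\rho_k\to1$ uniformly over $k\ge(n-1)/\alpha$.
\end{proof}

The bound in \cite[Thm.~III.6]{YAS} is $k/(k-2\sqrt{k-1}-\epsilon)+\epsilon$, for fixed $k\ge3$ and $0<\epsilon<k-2\sqrt{k-1}$. It follows from \eqref{ratio} because $2\sqrt{k-1}>2$. Inequality \eqref{dense} is \cite[Thm.~III.7]{YAS}. The proof given there applies Friedman's fixed-degree theorem with $k$ growing linearly in $n$, a range that requires a separate spectral estimate such as \cite{TY}. The argument above covers this range directly.

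\section{Comparison with Reported Numerical Results}\label{num}

We ran no new simulations. Table~\ref{tab} lists the vulnerabilities computed in \cite{YAS} for four sampled regular graphs. Next to them are the limiting upper bounds given by Theorem~\ref{random} and by the second eigenvalue argument of \cite{YAS}. Both bounds are asymptotic, so the comparison is only illustrative.

\begin{table}[h]
\centering
\caption{Reported values of $\HH^*(\G_{n,k})$ and two limiting upper bounds.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(n,k)$ & $(100,4)$ & $(150,6)$ & $(200,8)$ & $(250,10)$\\ \hline
Value reported in \cite{YAS} & 0.1813 & 0.1013 & 0.0716 & 0.0555\\ \hline
$(k-1)/(2k(k-2))$ & 0.1875 & 0.1042 & 0.0729 & 0.0563\\ \hline
$1/(2k-4\sqrt{k-1})$ & 0.933 & 0.327 & 0.185 & 0.125\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conc}

For connected undirected networks, the formula \eqref{key} yields the optimal weights, the degree and distance bounds of \cite{YAS}, and their equality cases, by one substitution and the identity \eqref{path}. For random regular graphs of degree at least three, near-optimality requires only local trees and some constant amount of expansion. We do not claim that the factor in \eqref{ratio} is best possible. Determining the best factor for a fixed degree requires the minimum vulnerability at that average degree, which is the extremal problem studied in \cite{JW}.

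\begin{thebibliography}{99}
\bibitem{Young} G.~F. Young, L.~Scardovi, and N.~E. Leonard, ``Robustness of noisy consensus dynamics with directed communication,'' in \emph{Proc. American Control Conference}, 2010.
\bibitem{Bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{YAS} Y.~Yaz{\i}c{\i}o\u{g}lu, W.~Abbas, and M.~Shabbir, ``Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs,'' arXiv:1908.11308.
\bibitem{GM} I.~Gutman and B.~Mohar, ``The quasi-Wiener and the Kirchhoff indices coincide,'' \emph{J. Chem. Inf. Comput. Sci.}, vol.~36, 1996.
\bibitem{KR} D.~J. Klein and M.~Randi\'c, ``Resistance distance,'' \emph{J. Math. Chem.}, vol.~12, 1993.
\bibitem{SM} M.~Siami and N.~Motee, ``Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks,'' arXiv:1403.1494.
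\bibitem{Siva} S.~Sivasubramanian, ``Average distance in graphs and eigenvalues,'' \emph{Discrete Math.}, vol.~309, 2009.
\bibitem{JW} J.~R. Johnson and M.~Walters, ``Optimal resistor networks,'' arXiv:2206.08095.
\bibitem{Friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
\bibitem{Bordenave} C.~Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~53, 2020.
\bibitem{CGTV} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026.
\bibitem{McKay} B.~D. McKay, ``The expected eigenvalue distribution of a large regular graph,'' \emph{Linear Algebra Appl.}, vol.~40, 1981.
\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
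\bibitem{Bol80} B.~Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol.~1, 1980.
\bibitem{LRH} U.~von Luxburg, A.~Radl, and M.~Hein, ``Hitting and commute times in large graphs are often misleading,'' arXiv:1003.1266.
\bibitem{Bol88} B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, 1988.
\bibitem{Wormald} N.~C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics, 1999}. Cambridge University Press, 1999.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
\bibitem{TY} K.~Tikhomirov and P.~Youssef, ``The spectral gap of dense random regular graphs,'' \emph{Ann. Probab.}, vol.~47, 2019.
\end{thebibliography}

\end{document}
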